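\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\free}{\Omega_{\mathrm{free}}}
\newcommand{\Pd}{\mathcal{P}}
\newcommand{\Dw}{\mathcal{D}}
\newcommand{\Ra}{\mathcal{R}_a}
\newcommand{\Rb}{\mathcal{R}_b}

\title{\LARGE Path Defense in Reach-Avoid Games\\ via a Race to the Anchor Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a reach-avoid game, attackers try to enter a target in a planar domain with obstacles, and defenders try to stop them. Chen, Zhou and Tomlin obtain guarantees for the defenders by matching them to attackers. Their main result describes the positions from which one defender can go to a shortest path and then guard it. We give a short proof of this result. For equal speeds, one explicit strategy shows that the defender wins from a certain ball, in any domain and for any capture radius. A run to one end of the path shows that the ball is exact for defenders that approach in open loop and do not rely on removing the attacker on the way. For a positive capture radius, this converse assumes that capture does not shortcut obstacles and that the center of the ball is not too near an end of the path. Examples show that the published statements fail without such restrictions. The same strategy gives guarantees for teams and, with a corrected radius, for faster defenders.
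\end{abstract}

\section{Introduction}

Reach-avoid games model the protection of a region against intruders. A team of attackers moves among obstacles toward a target, and a team of defenders tries to capture them or hold them off forever. One attacker and one defender can be treated by solving a Hamilton-Jacobi-Isaacs (HJI) equation \cite{Huang}, but each further player adds two dimensions to that equation.

Chen, Zhou and Tomlin \cite{CZT} avoid this growth by deciding 1 vs.\ 1 games and combining the outcomes through a maximum matching. In their ``path defense'' approach, a defender goes to a shortest path that cuts the attacker off from the target, and then guards it. Their main result \cite[Lemmas 1 and 2 and the ensuing algorithm]{CZT} is that, at equal speeds, this can be done exactly when the defender starts close enough to one special point $p^*$ of the path. Their argument introduces two images of the attacker on the path, orders them, and has the defender chase and then track one of them. It treats a defender on the path first, and then finds the best entry point by an exchange argument.

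Guarding a shortest path is also a classical device in pursuit games. Aigner and Fromme \cite{AF} showed that one cop can eventually guard a shortest path in a graph by following a ``shadow'' of the robber. There are versions for polygons \cite{KS} and for geodesic spaces \cite{Mohar}. The idea closest to ours is the ``wide shadow'' of Gonz\'alez Hermosillo de la Maza and Mohar \cite{GM}, the set of all positions from which the cop can reach every point of the path no later than the robber. These results allow the cop an initial period in which the path may be crossed, which a defender cannot afford. Other sufficient conditions for defense among polygonal obstacles are given in \cite{Yan}.

In this paper, we derive the result of \cite{CZT} from one condition: \emph{traveling through its entry point, the defender does not lose the race to either end of the path}. A one-line strategy preserves this condition, and the condition implies capture whenever the attacker touches the path. There is no chase phase and no exchange argument, and defenders on and off the path are handled together. The point $p^*$, the attacker's run to an endpoint, and the use of matching are from \cite{CZT}. The proofs use only the triangle inequality.

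Our guarantees for the defender need only that it is not slower than the attacker. The converse is for equal speeds and open-loop entries (Definition~\ref{def:strong}), under two assumptions, (A1) and (A2), that are automatic for point capture. These restrictions are not stated in the lemmas of \cite{CZT}. Section~\ref{sec:ex}, which is not part of the proof, shows that the results there are false without them.

\section{The Reach-Avoid Problem}

\subsection{The Multiplayer Game}
There are $N_A$ attackers and $N_D$ defenders in a compact set $\free\subset\mathbb{R}^2$, any two points of which are joined by a path of finite length. Let $d(x,y)$ be the length of a shortest such path in $\free$. A player with maximum speed $v$ chooses a measurable velocity of norm at most $v$ and stays in $\free$. Its possible trajectories are thus exactly the curves that are $v$-Lipschitz for $d$.

A defender at $y$ captures the attackers in its capture set
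\[
D_C(y)=\{x\in\free:\|x-y\|_2\le R\},
\]
where $R\ge0$. In particular, $d(x,y)\le R$ implies capture. All our proofs also apply if obstacles block capture, that is, if $D_C(y)=\{x:d(x,y)\le R\}$. We seek a bound on the number of attackers that reach a compact target uncaptured. Capture at the moment of arrival counts for the defenders.

\subsection{The Two-Player Game}
For one attacker and one defender, we write $x_A(t),x_D(t)$ for the positions and $x_A^0,x_D^0$ for their initial values. We choose the unit of time so that the speeds satisfy $v_A=1\le v_D$. A closed-loop strategy determines $x_D(t)$ from the attacker's trajectory up to time $t$. Trajectories are regarded as defined for all $t\ge0$, even after a capture. We write $z_+=\max\{z,0\}$.

\section{The Path Defense Solution to the 1 vs.\ 1 Game}

\subsection{The Path Defense Game}

\begin{defn}
\textbf{Path of defense}. Fix a shortest path $\Pd$, of length $L>0$, joining two boundary points $e_a,e_b$, its \textbf{anchor points}. Let $\gamma(s)$ be the point of $\Pd$ at arc length $s$ from $e_a$, so that $d(\gamma(s),\gamma(u))=|s-u|$. The attacker starts off $\Pd$, and wins if it reaches $\Pd$ uncaptured.
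\end{defn}

\begin{defn}\label{def:strong}
\textbf{Strongly defendable path}. An \textbf{entry} $(p,T)$ is a motion of the defender on $[0,T]$, fixed in advance, that ends at $p\in\Pd$. It \textbf{succeeds} if it has a closed-loop continuation with the following property: for every attacker trajectory, whenever $x_A(t)\in\Pd$, the attacker is in the capture set at time $t$ or was in it at some time in $[T,t]$. The path is strongly defendable if some entry succeeds.
\end{defn}

A successful entry wins the game, and for $T=0$ success is the same as winning. For $T>0$, the defender may not count on having removed the attacker during its blind approach. This makes precise the ``semi-open-loop'' defense of \cite{CZT}, where an entry is judged by the positions that the attacker can reach by time $T$.

\begin{defn}
\textbf{Winning region}. Let $\alpha(t)=d(x_A(t),e_a)$ and $\beta(t)=d(x_A(t),e_b)$, with initial values $\alpha_0,\beta_0$. Define $h$ and $s^*$ by
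\begin{equation}\label{eq:hs}
\alpha_0=h+s^*,\qquad \beta_0=h+L-s^*.
\end{equation}
The triangle inequality gives $h\ge0$ and $0\le s^*\le L$. Put
\[
p^*=\gamma(s^*),\qquad \Dw=\{x:d(x,p^*)\le h+R\}.
\]
\end{defn}

The number $h=(\alpha_0+\beta_0-L)/2$ is known in metric geometry as the Gromov product of $e_a$ and $e_b$ at $x_A^0$ \cite{BH}.

\subsection{Solving the Path Defense Game}
In this subsection $v_D=v_A=1$. The \emph{race condition} for an entry $(p,T)$ with $p=\gamma(s)$ is
\begin{equation}\label{eq:race}
T+s\le\alpha_0+R,\qquad T+L-s\le\beta_0+R.
\end{equation}
By \eqref{eq:hs}, these inequalities read $T\pm(s-s^*)\le h+R$. So \eqref{eq:race} is equivalent to
\begin{equation}\label{eq:ball}
T+d(p,p^*)\le h+R.
\end{equation}

\begin{lem}\label{lem:def}
An entry that satisfies the race condition succeeds.
\end{lem}

\begin{IEEEproof}
Let $\sigma(t)$ be the point nearest to $s$ in the interval $[L-\beta(t)-R,\ \alpha(t)+R]$, which is nonempty because $\alpha(t)+\beta(t)\ge L$. Explicitly,
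\begin{equation}\label{eq:strategy}
\sigma(t)=\max\bigl\{L-\beta(t)-R,\ \min\{s,\ \alpha(t)+R\}\bigr\}.
\end{equation}
This formula shows that $\sigma$ is $1$-Lipschitz with values in $[0,L]$. We claim that for all $t\ge0$,
\begin{equation}\label{eq:inv}
\begin{aligned}
(T-t)_+ +\sigma(t)&\le\alpha(t)+R,\\
(T-t)_+ +L-\sigma(t)&\le\beta(t)+R.
\end{aligned}
\end{equation}
For $t\ge T$, this says that $\sigma(t)$ lies in the interval. For $t\le T$, subtract $t$ in \eqref{eq:race} and use $\alpha_0-t\le\alpha(t)$ and $\beta_0-t\le\beta(t)$. This gives \eqref{eq:inv} with $s$ in place of $\sigma(t)$. In particular $s$ lies in the interval, so $\sigma(t)=s$ and the claim follows.

Since $\sigma(T)=s$, the defender can continue its entry by $x_D(t)=\gamma(\sigma(t))$ for $t\ge T$. At every time $t\ge0$, it is then within $(T-t)_+$ of $\gamma(\sigma(t))$. If $x_A(t)=\gamma(u)$, then $\alpha(t)=u$ and $\beta(t)=L-u$, and \eqref{eq:inv} becomes
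\begin{equation}\label{eq:contact}
(T-t)_+ +|\sigma(t)-u|\le R.
\end{equation}
Hence $d(x_D(t),x_A(t))\le R$, and the attacker is captured.
\end{IEEEproof}

For $R=0$, the part of this interval in $[0,L]$ is the continuous analogue of the wide shadow of \cite{GM}.

The converse uses two assumptions.
\begin{itemize}
\item[(A1)] Capture does not shortcut obstacles: for all $y\in\free$ and both anchor points $e$, $d(D_C(y),e)=(d(y,e)-R)_+$.
\item[(A2)] The anchor points are not too near $p^*$: $R\le s^*\le L-R$ and $L>2R$.
\end{itemize}
Both hold when $R=0$. For any $R$, (A1) holds if $\free$ is convex, and it holds in every domain if obstacles block capture.

\begin{lem}\label{lem:att}
Assume (A1), and either $T=0$ or (A2). Then an entry $(p,T)$ that violates the race condition does not succeed.
\end{lem}

\begin{IEEEproof}
Exchange the anchor points if necessary so that $s>s^*$ or $s=s^*\ge L/2$. The failure of \eqref{eq:ball} then reads $s+T-\alpha_0>R$. Also $s>R$, by this inequality if $T=0$ and by (A2) otherwise. Let the attacker run to $e_a$ along a shortest path and stay there, so that it is on $\Pd$ at time $\tau=\max\{T,\alpha_0\}$. For $T\le t\le\tau$, whatever the defender does,
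\[
\begin{aligned}
d(x_D(t),e_a)-\alpha(t)&\ge s-(t-T)-(\tau-t)\\
&=\min\{s,\ s+T-\alpha_0\}>R.
\end{aligned}
\]
By (A1), there is no capture during $[T,\tau]$.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $v_A=v_D$.
\begin{enumerate}
\item If $x_D^0\in\Dw$, then $\Pd$ is strongly defendable, and going to $p^*$ along a shortest path is a successful entry.
\item Under (A1) and (A2), $\Pd$ is strongly defendable only if $x_D^0\in\Dw$. Thus if any entry succeeds, the fastest entry at $p^*$ does.
\item Under (A1) alone, a defender that starts on $\Pd$ has a winning strategy of any kind if and only if $x_D^0\in\Dw$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Part 1 is Lemma~\ref{lem:def} with $p=p^*$ and $T=d(x_D^0,p^*)$. For part 2, if $(p,T)$ succeeds, then Lemma~\ref{lem:att} gives
\[
d(x_D^0,p^*)\le T+d(p,p^*)\le h+R.
\]
Part 3 is the case $T=0$ of the two lemmas.
\end{IEEEproof}

\begin{rem}
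Theorem~\ref{thm:main} translates into the notation of \cite{CZT} as follows. That paper uses the region
\[
\Ra(p)=\{x:d(x,e_a)\le d(D_C(p),e_a)\}
\]
and its analogue $\Rb(p)$. Under (A1), these are balls about the anchor points with radii $(s-R)_+$ and $(L-s-R)_+$. For $T=0$, condition \eqref{eq:race} says that $\alpha_0$ and $\beta_0$ are at least these radii. So part 3 is \cite[Lemma 1]{CZT}, except that ties go to the defender, because the capture set is closed.

The distances from $x_A^0$ to the two balls are the positive parts of
\[
\min\{\alpha_0,\,h+R+s^*-s\},\quad \min\{\beta_0,\,h+R+s-s^*\}.
\]
Under (A2), the positive numbers $\alpha_0,\beta_0$ are at least $h+R$. The two distances therefore agree only at $s=s^*$, where both equal $h+R$. Hence $p^*$ and $\Dw$ are the point and the region of the same names in \cite{CZT}, and parts 1 and 2 give \cite[Lemma 2]{CZT} and the winning region derived from it.
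\end{rem}

\subsection{Faster Defenders}
The strategy \eqref{eq:strategy} also serves a faster defender, without (A1) or (A2).

\begin{cor}\label{cor:fast}
Let $v_A=1$ and $v_D=v\ge1$.
\begin{enumerate}
\item If some entry satisfies \eqref{eq:ball}, so does the fastest entry at $p^*$.
\item An entry that satisfies \eqref{eq:ball} succeeds if $T=0$ or $R=0$.
\item $\Pd$ is strongly defendable whenever $d(x_D^0,p^*)\le vh+R$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Part 1 follows from $d(x_D^0,p^*)/v\le T+d(p,p^*)$. The derivation of \eqref{eq:contact} is unchanged, and the distance between the players at that time is at most $v(T-t)_++|\sigma(t)-u|$. This is at most $R$ if $T=0$, and at most $vR$ in any case, which proves part 2. In part 3, the fastest entry at $p^*$ satisfies \eqref{eq:ball} with $R/v$ in place of $R$. Using $R/v$ in \eqref{eq:strategy} then bounds the distance by $v(R/v)=R$.
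\end{IEEEproof}

\section{From Two Players to Teams}

Say that a path of defense \emph{cuts off} an attacker if every route in $\free$ from that attacker to the target meets it. Form a bipartite graph on the players as follows. Join a defender to an attacker if their speed ratio $v=v_D/v_A$ is at least $1$ and some path that cuts off the attacker satisfies $d(x_D^0,p^*)\le vh+R$.

\begin{cor}
If this graph has a matching of size $m$, the defenders can ensure that at most $N_A-m$ attackers reach the target uncaptured.
\end{cor}

\begin{IEEEproof}
Each matched defender plays the strategy of Corollary~\ref{cor:fast} against its own attacker. These strategies can be played simultaneously, since the players do not constrain one another's motion. A matched attacker can reach the target only by touching the corresponding path, and it is captured no later than that moment.
\end{IEEEproof}

As in \cite{CZT}, one may add edges certified by any other winning 1 vs.\ 1 strategy, such as the HJI solution. The proof is the same.

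\section{Numerical Examples}\label{sec:ex}

The examples below explain where our statements are narrower than the wording of \cite{CZT}. Unless stated otherwise, the speeds are equal, $\free=[-4,4]\times[-20,20]$, $\Pd=[-4,4]\times\{0\}$, and $x_A^0=(0,3)$. Then $\alpha_0=\beta_0=5$, $h=1$ and $p^*=(0,0)$. We write $x_A=(x,y)$.

\subsection{The Open-Loop Entry}
Taken literally, \cite[Definition 4]{CZT} lets the defender use feedback on its way to the path. The region $\Dw$ is then not exact. Let $R=0$ and $x_D^0=(0,-6/5)\notin\Dw$. For $t\le2$, let
\[
x_D(t)=\bigl(4x(t)/5,\ 3(t-2)/5\bigr).
\]
This motion has speed at most $1$ and reaches $\Pd$ at time $2$, before the attacker can. At that time $x^2+(y-3)^2\le4$, so $y\ge1+x^2/4$ and $y^2\ge1+x^2/2$. Therefore
\[
(4\pm x)^2+y^2-(4\pm 4x/5)^2\ge(1\pm4x/5)^2\ge0.
\]
This is \eqref{eq:race} with $T=0$ for the game restarted at time $2$, so the defender wins.

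Captures during the approach must also be discounted. For instance, a defender starting at $x_A^0\notin\Dw$ captures at once.

\subsection{Capture Through Obstacles}
Without (A1), \cite[Lemma 1]{CZT} fails. Let $\free$ be $[-10,10]\times[0,20]$ with the wall $(-1,1)\times[0,10)$ removed. Take $R=3$, $e_a=(-3,0)$, $x_D^0=e_b=(1,0)$ and $x_A^0=(-6,4)$. The Euclidean capture set contains $(-2,0)$, so $\Ra(e_b)$ has radius at most $1$, while $\Rb(e_b)=\{e_b\}$. The attacker is outside both regions. Yet it walks straight to $e_a$ in time $5$, during which the defender remains on the other side of the wall, at Euclidean distance at least $4$.

Part 3 of Theorem~\ref{thm:main} also needs (A1). An attacker starting at $(-2,0)$ is captured at once through the wall, although $x_D^0\notin\Dw$.

\subsection{Covered Anchor Points}
Let $R=5$, so that (A2) fails. Then $\Dw$ has radius $6$, and the formula of \cite{CZT} gives radius $5$. Nevertheless, a defender that walks from $(0,-8)$ to $p^*$ and stays there succeeds. Indeed, an attacker on $\Pd$ at time $t$ has $t\ge3$ and $x^2\le\min\{t^2-9,16\}$. The squared distance $x^2+(8-t)_+^2$ between the players is at most $25+2(t-3)(t-5)\le25$ for $t\le5$, and at most $16+9$ afterwards.

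\subsection{Unequal Speeds}
In \cite{CZT}, arriving at $p$ before the attacker can enter $\Ra(p)\cup\Rb(p)$ is said to suffice for any $v_D\ge v_A$. Let $R=3$, $v_D=4$ and $x_D^0=(0,-16)$. This test holds at $p^*$, since both times equal $4$. But the attacker reaches $p^*$ at time $3$, and until then the defender is at distance at least $4$. This is why Corollary~\ref{cor:fast} has the radius $vh+R$ and not $v(h+R)$.

For a faster defender, $p^*$ is the best point for the test \eqref{eq:ball}, but it need not be the best entry point in the game. Take $\free=[0,21]\times[-20,20]$, $\Pd=[0,21]\times\{0\}$, $R=0$, $v_D=5/4$, $x_A^0=(15,8)$ and $x_D^0=e_b=(21,0)$. Then $p^*=(14,0)$. The defender wins by staying at the point of $\Pd$ nearest to $(x+3y/4,0)$. Suppose instead that it heads straight for $p^*$, while the attacker runs to $e_b$ in time $10$. If the two met, the defender could follow the attacker and be back at $e_b$ by time $10$. This is impossible, since the round trip has length at least $14>10v_D$.

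\section{Conclusion}
Path defense comes down to a race to the two anchor points. The strategy \eqref{eq:strategy} preserves the race condition, which gives the pairwise and team guarantees in every domain for defenders that are not slower than their attackers. For equal speeds, under (A1) and (A2), the same condition is necessary for an open-loop entry to succeed. Its form \eqref{eq:ball} then displays both the best entry point and the winning region of \cite{CZT}.

\end{document}
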